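# Convex Compositional Optimization with a Complexity Set by the Number of Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi et al. (2023) solve convex KL-constrained distributionally robust optimization (DRO) with $O(\epsilon^{-2})$ oracle calls by treating it as a composition $f\circ g$. Their analysis requires convexity only of the composition, but it needs $\nabla f$ to be Lipschitz. We determine how far this requirement can be weakened. The answer depends on the number $m$ of coordinates of $g$ that are expectations. If $f$ is accessed through a first-order oracle and $\nabla f$ is $\nu$-Hölder, the optimal exponent of $1/\epsilon$ is $\max\{2,\frac{2m}{\nu(m+2)}\}$. The exponent $2$ therefore survives exactly when $\nu\ge m/(m+2)$. If $f$ is known and merely Lipschitz, the exponent is $2$ for $m\le2$ and $4-\Theta(1/m)$ in general. If $f$ is known and convex and $m$ is unrestricted, the complexity is $\widetilde\Theta(\epsilon^{-4/(1+\nu)})$. These lower bounds hold for all randomized algorithms, even when the composition is linear.

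## 1 Introduction

Dual-free methods for DRO eliminate the worst-case weights and optimize a nonlinear function of an expectation. For a KL constraint of radius $\rho$, Qi et al. (2023) arrive at the objective $\lambda\log \mathbb E_i\exp(\ell_i(w)/\lambda)+\lambda\rho$ in the variable $x=(w,\lambda)$. This is an instance of

$$\min_{x\in\mathcal X}F(x):=f(g(x)),\qquad g(x)=\mathbb E_\xi\, g_\xi(x)\in\mathbb R^p, \tag{1}$$

where $m$ of the $p$ inner coordinates are noisy and the rest can be evaluated exactly. In their case $p=2$ and $m=1$.

Their $O(\epsilon^{-2})$ bound for convex losses has an unusual feature: the outer function is not convex, and the proof uses only the convexity of $F$. In exchange, $f$ must have a Lipschitz gradient, which they arrange by bounding the temperature $\lambda$.

There are two reasons to ask whether this exchange is forced. First, many outer functions in robust optimization, such as maxima and norms, are not smooth. Second, smoothness is unnecessary when both layers are convex and $f$ is monotone (Zhang & Lan, 2020). This leads to our question.

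> *If only the composition is convex, how much smoothness does the outer function need for an $\epsilon^{-2}$ complexity, and what is the complexity when it has less?*

We answer it in three steps.

1. For algorithms that query $f$ and $\nabla f$, as those of Qi et al. do, we find the exact exponent for every $m$ and every Hölder exponent $\nu$. With one expectation, Lipschitz continuity of $\nabla f$ can be relaxed to $\nu=1/3$ and no further.
2. If $f$ is known, no smoothness is needed for $m\le2$, whereas the exponent $2$ is unattainable without smoothness for $m\ge4$.
3. If $m$ is unrestricted, no $\nu<1$ suffices, even for a known convex $f$. The bound is again tight, and a variant of the hard instance is itself a KL-DRO problem.

The lower bounds use the unknown mean as a key. The outer function shows the descent direction only when it is evaluated very near that mean. An algorithm can locate the mean by sampling or by trying candidates, and balancing these costs gives the factor $2m/(m+2)$.

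Matching this balance raises two difficulties. The quantity to be guessed, $g(x)$, changes with the iterate. Moreover, a guess cannot be checked at the precision at which it is needed. We handle both by recursion over scales. Each guess is carried along a run of proximal steps, until the progress it produces is large enough to verify at the next coarser scale. A multilevel estimator keeps the number of accurate steps small.

## 2 Related Work

**Table 1.** Exponent of $1/\epsilon$ in the dimension-free complexity of (1) for convex $F$. Upper bounds are stated up to an arbitrarily small additive constant.

| Outer function | Expectations | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| Convex and monotone, with convex $g$ | any | $2$ | $2$ | Zhang & Lan (2020) |
| KL-DRO, Lipschitz gradient | $1$ | $2$ | $2$ | Qi et al. (2023) |
| Oracle, $\nu$-Hölder gradient | $m$ | $\max\{2,\frac{2m}{\nu(m+2)}\}$ | same | Theorems 1, 5 |
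| Known, Lipschitz | $m$ | $\max\{2,\frac{4m-2}{m+2}\}$ | $\max\{2,\frac{4m}{m+2}\}$ | Theorems 2, 5 |
| Known, convex, $\nu$-Hölder gradient | any | $\frac4{1+\nu}$ | same | Theorems 3, 4 |

**Smooth Outer Functions.** Wang et al. (2017) obtained complexities $\epsilon^{-4}$ and $\epsilon^{-7/2}$ for convex compositions, and conjectured that composition makes stochastic optimization harder. For smooth layers, variance reduction gives $\epsilon^{-2}$ (Jiang et al., 2022; Qi et al., 2023; Jiang et al., 2026).

**Non-smooth Outer Functions.** Zhang & Lan (2020) and Wang & Yang (2023) prove upper and lower bounds of order $\epsilon^{-2}$ under layer-wise convexity. Prox-linear methods handle a known convex $f$ and seek stationary points (Drusvyatskiy & Paquette, 2019; Zhang & Xiao, 2022). We use the prox-linear step when $f$ is known.

**DRO.** Levy et al. (2020) give sample-size-independent methods and lower bounds for convex losses. Wei et al. (2026) obtain a single-loop $\epsilon^{-2}$ method for entropic risks of convex scores, and Li (2026) studies the cost of estimating robust risks. Our obstruction is different: on our instances, $\widetilde O(\epsilon^{-2})$ samples suffice to estimate $F$ at any given point.

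**Borrowed Techniques.** Hiding a direction behind a flat region is standard in oracle lower bounds (Woodworth & Srebro, 2016; Arjevani et al., 2023). Multilevel estimation of proximal points is due to Asi et al. (2021), following Blanchet & Glynn (2015). Algorithm 1 is a variant that uses the coupled sum of Rhee & Glynn (2015). Estimator (3) uses same-sample differences (Fang et al., 2018) with a Taylor correction (cf. Zhang & Xiao, 2022; Chayti & Fakhouri, 2026). Our contributions are the hard instances, the recursive guessing scheme, and the resulting exponents.

## 3 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\nabla g\in\mathbb R^{p\times d}$ is the Jacobian. We write $B(a,R)$ for a closed ball, $\Pi_Y$ for projection onto $Y$, and $\Delta_d$ for the probability simplex. The symbol $\widetilde O$ hides powers of $\log(1/\epsilon)$. Throughout, $\epsilon$ is sufficiently small.

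**Assumption 1.** The following hold for all $x,x'\in\mathcal X$.

- (a) $\mathcal X\subset\mathbb R^d$ is a known compact convex set of diameter at most $1$, and $F$ is convex on $\mathcal X$.
- (b) $\|\nabla g(x)\|\le1$ and $\|\nabla g(x)-\nabla g(x')\|\le\|x-x'\|$.
- (c) The noise $w_\xi=g_\xi-g$ vanishes outside the last $m$ coordinates. Almost surely, $\|w_\xi(x)\|\le1$, $\|\nabla w_\xi(x)\|_F\le1$ and $\|\nabla w_\xi(x)-\nabla w_\xi(x')\|_F\le\|x-x'\|$.

**Assumption 2.** The function $f:\mathbb R^p\to\mathbb R$ is $1$-Lipschitz. For $\nu\in(0,1]$ it also satisfies $\|\nabla f(z)-\nabla f(z')\|\le\|z-z'\|^\nu$. The case $\nu=0$ imposes no further condition.

**Remark:** The convex problem of Qi et al. has $(m,\nu)=(1,1)$, after rescaling and extending $f$ from a compact box. If an instance satisfies the assumptions on $g$ and $f$ with a constant $C\ge1$ in place of $1$, then $g_\xi/C$ and $f(C\,\cdot)/C^3$ satisfy them as stated, with objective $F/C^3$. So our hard instances need only have absolute constants.

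**Definition 1 (Oracle Complexity).** An *inner call* at $x\in\mathcal X$ returns $(g_\xi(x),\nabla g_\xi(x))$. The algorithm chooses whether $\xi$ is a fresh independent sample or one drawn earlier.

- In the *black-box* model, an *outer call* at $z$ returns $(f(z),\nabla f(z))$, and both kinds of call are counted.
- In the *white-box* model, $f$ is known and only inner calls are counted.

The complexity is the least $N$ such that, for all $d$ and $p$, some randomized algorithm makes at most $N$ calls in expectation and returns $\hat x\in\mathcal X$ with $\mathbb EF(\hat x)-\min F\le\epsilon$ on every instance.

Both models contain one-dimensional stochastic linear optimization, so the classical $\Omega(\epsilon^{-2})$ bound always applies (Nemirovsky & Yudin, 1983).

## 4 Lower Bounds for Convex Compositions

### 4.1 Black-Box Outer Functions

**Theorem 1.** *Fix $m\ge1$ and $\nu\in(0,1]$. Under Assumptions 1 and 2, the black-box complexity is $\Omega\big(\epsilon^{-\frac{2m}{\nu(m+2)}}\big)$, even if $F$ is linear.*

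**Remark:** After $n$ samples, the mean is known to within about $n^{-1/2}$. A $\nu$-Hölder gradient can conceal a slope $\epsilon$ outside a ball of radius $\delta=\epsilon^{1/\nu}$. This leaves $(n^{-1/2}/\delta)^m$ balls to try, and equating that number with $n$ gives the exponent.

### 4.2 Known Outer Functions

A known $f$ cannot conceal a direction, but it can show a different one for each candidate mean. Each displayed slope lasts for a distance of order $\epsilon$. Beyond that distance, a smooth coordinate of $g$ continues only the correct one.

**Theorem 2.** *Fix $m\ge1$ and let $\nu=0$. Under Assumptions 1 and 2, the white-box complexity is $\Omega\big(\epsilon^{-\frac{4m-2}{m+2}}\big)$, even if $F$ is linear.*

**Theorem 3.** *Let $\nu\in[0,1]$. Under Assumptions 1 and 2 with $m=O(\log(1/\epsilon))$ expectations, the white-box complexity is $\Omega(\epsilon^{-4/(1+\nu)})$. This holds even if $f$ is convex, every coordinate of $g_\xi$ is convex, and $F$ is affine.*

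**Remark:** In Theorem 3, just one coordinate of $g$ is not affine, and it enters $f$ with a minus sign. Hence convexity of $F$ cannot replace the monotonicity hypothesis of Zhang & Lan (2020).

The construction also applies to the robust objective of Qi et al. when the losses are themselves expectations, $\ell_l=\mathbb E\,\ell_l(\cdot\,;\xi)$:

$$F(x)=\max_{q\in\Delta_d:\ \mathrm{KL}(q\|\mathbf 1/d)\le\rho}\ \sum_{l=1}^d q_l\ell_l(x)-\lambda_0\mathrm{KL}(q\|\mathbf 1/d). \tag{2}$$

**Corollary 1.** *Let $\rho=\log d$ and $0\le\lambda_0\le\epsilon$. Suppose that one call returns the values and gradients of all $d$ sampled losses. Consider losses that are bounded, Lipschitz and smooth with absolute constants, and for which (2) is convex. For some $d=\mathrm{poly}(1/\epsilon)$, minimizing (2) requires $\Omega\big((\epsilon^2+\lambda_0\log(1/\epsilon))^{-2}\big)$ calls.*

**Remark:** At $\lambda_0=0$ the bound is $\Omega(\epsilon^{-4})$, while $O(\epsilon^{-2}\log d)$ calls suffice if each loss is convex (Nemirovski et al., 2009). Thus adding a small KL term for smoothness cannot recover the fast rate when only the robust objective is convex.

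## 5 Stochastic Algorithms Matching the Lower Bounds

A *task* $(Y,\psi,a,R,\gamma)$ consists of a compact convex set $Y\subset\mathcal X\cap B(a,R)$ with $a\in Y$ and $R\le1$, a known convex quadratic $\psi$, and a tolerance $\gamma>0$. Put $\Phi=F+\psi$. A point $x\in Y$ *solves* the task if $\Phi(x)-\min_Y\Phi\le\gamma R$.

### 5.1 Basic Algorithm: RPP

The randomized proximal point method (RPP) reduces a task to better-conditioned ones. Given $b=2^I$ with $I\ge1$, set

$$\mu=\frac{b\gamma}{64R},\qquad R_i=2^{-i}R,\qquad\gamma_i=\frac{\mu R_i}8,\qquad\pi_i=\min\{1,I^2b\,4^{-i}\}.$$

Note that $\gamma_i\ge\gamma/256$ for $0\le i<I$. The *chain at $x$* starts from $y_0=a$. For $0\le i<I$, a subsolver produces $y_{i+1}$ from the *child task of index $i$*,

$$\Big(Y\cap B(y_i,R_i),\ \ \psi+\tfrac\mu2\|\cdot-x\|^2,\ \ y_i,\ \ R_i,\ \ \gamma_i\Big).$$

> **Algorithm 1** RPP(task, subsolver)
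>
> 1. Set $x_1=a$.
> 2. For $t=1,\dots,b$, draw $U$ uniformly from $[0,1]$, run the chain at $x_t$ for the indices $i$ with $U\le\pi_i$, and set
> $$x_{t+1}=\Pi_Y\Big(a+\sum_{i<I:\,U\le\pi_i}\frac{y_{i+1}-y_i}{\pi_i}\Big).$$
> 3. Draw $T$ uniformly from $\{1,\dots,b\}$, run the whole chain at $x_T$, and return $y_I$.

**Lemma 1.** *Suppose the subsolver always returns a feasible point and, conditionally on the past, solves each child with probability at least $1-1/(2Ib)$. Then the output of RPP has gap at most $\gamma R/2$ with probability at least $1/2$. For any subsolver, the expected number of children of index $i$ is at most $2^{19}I^2(\gamma_i/\gamma)^2$.*

Taking one prox-linear step as the subsolver gives the first upper bound.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and either $f$ is convex or $\nu=0$. Then the white-box complexity is $\widetilde O(\epsilon^{-4/(1+\nu)})$, uniformly in $m$.*

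**Remark:** This matches Theorem 3. Each sample is evaluated at only one point, and all subproblems are convex when $f$ is.

### 5.2 Recursive Algorithm: GUESS

For fixed $m$, it can be cheaper to guess the inner value than to estimate it. Let $\omega=\nu$ in the black-box model and $\omega=1$ in the white-box model. Fix $\zeta\in(0,1/2)$, let $b$ be the least power of two that is at least $\epsilon^{-\zeta}$, and define

$$\alpha=\frac{(1-\nu)m}{\omega},\qquad h_0=\epsilon^{(\alpha-2)_+/(m+2)},\qquad h(R)=\min\{h_0,R^{1-\nu}\},$$

$$L=\Big\lceil\frac2{\zeta\omega}\Big\rceil,\qquad\eta_k=\frac{768^{k-L}}{16},\qquad Q=\Big\lceil\log_2\frac4\epsilon\Big\rceil,\qquad\delta_0=\frac{\epsilon}{4Q(3b)^m}.$$

An invocation at depth $k$ receives a task, a precision $H\in[h(R/b),h(R)]$, and *hints* $(s,J)$ for $(g(a),\nabla g(a))$. The hints are exact in the noise-free coordinates. They are *valid* if

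$$\|s-g(a)\|\le\eta_k\gamma H,\qquad\|J-\nabla g(a)\|\le\sigma:=\frac{\eta_k\gamma}{b}\min\Big\{1,\frac{h_0}R\Big\}.$$

To *move* a guess $\hat s$ from $a$ to $x\in Y$, draw $n=\lceil2(R/\sigma)^2\log(4/\delta_0)\rceil$ fresh samples and form

$$\begin{aligned}s'&=\hat s+J(x-a)+\frac1n\sum_\xi\big[g_\xi(x)-g_\xi(a)-\nabla g_\xi(a)(x-a)\big],\\ J'&=J+\frac1n\sum_\xi\big[\nabla g_\xi(x)-\nabla g_\xi(a)\big].\end{aligned}\tag{3}$$

> **Algorithm 2** GUESS(task, $k,H,s,J$)
>
> 1. If $R^\omega\le\gamma/16$, the invocation is a *leaf*. Return a minimizer over $Y$ of $\langle\nabla f(s),J(x-a)\rangle+\psi(x)$ in the black-box model, or of $f(s+J(x-a))+\psi(x)$ in the white-box model.
> 2. Set $H'=h(R/b)$. In the $m$ noisy coordinates, take an $\eta_k\gamma H'$-net $\mathcal N$ of the ball of radius $\eta_k\gamma H$ around $s$, with $|\mathcal N|\le(3H/H')^m\le(3b)^m$.
> 3. For each $\hat s\in\mathcal N$, run RPP independently $Q$ times. To solve a child, move $\hat s$ to its center $y_i$ and invoke GUESS(child, $k+1,H',s',J'$).
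> 4. Move the original hint $s$ to each output $x$ of step 3. Return the output with the smallest value of $f(s')+\psi(x)$.

**Lemma 2.** *Start from the task $(\mathcal X,0,a,1,\epsilon/2)$ at depth $0$ with $H=h_0$. Then the depth never exceeds $L$, and every invocation with valid hints solves its task with probability at least $1-\epsilon/2$.*

**Theorem 5.** *Fix $m\ge1$ and $\zeta'>0$. Under Assumptions 1 and 2, the complexity is*

$$O\Big(\epsilon^{-\max\{2,\frac{2m}{\nu(m+2)}\}-\zeta'}\Big)\quad\text{in the black-box model, for }\nu\in(0,1],$$

$$O\Big(\epsilon^{-\max\{2,\frac{2m(2-\nu)}{m+2}\}-\zeta'}\Big)\quad\text{in the white-box model, for }\nu\in[0,1].$$

*The constants depend only on $m$, $\nu$ and $\zeta'$.*

**Remark:** The first bound matches Theorem 1 and the classical bound for every $(m,\nu)$. By the second bound and Theorem 2, the white-box exponent for $\nu=0$ and $m\ge2$ lies between $4-\frac{10}{m+2}$ and $4-\frac8{m+2}$. GUESS is meant to establish these exponents and is not a practical method. Its constants are large, and its white-box leaves are non-convex problems when $f$ is non-convex.

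## 6 Conclusions

For first-order methods, the exponent $2$ obtained by Qi et al. extends to $\nu$-Hölder outer gradients exactly when $\nu\ge m/(m+2)$. With unrestricted $m$, their Lipschitz-gradient condition is sharp on the Hölder scale, even for a known convex outer function.

Our hard instances have dimensions $d$ and $p$ polynomial in $1/\epsilon$. They limit extensions of the guarantee of Qi et al. and do not contradict it. One gap remains in Table 1: for a known Lipschitz $f$ and fixed $m\ge3$, our two exponents differ by $2/(m+2)$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
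- E. M. Chayti, M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. arXiv:2605.15350, 2026.
- D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.
- W. Jiang et al. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.
- D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- Y. Li. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855, 2026.
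- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Q. Qi, J. Lyu, K.-S. Chan, E.-W. Bai, T. Yang. Stochastic constrained DRO with a complexity independent of sample size. *TMLR*, 2023. arXiv:2210.05740.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277, 2023.
- M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- X. Wei, L. Zhou, B. Wang, C.-J. Lin, T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877, 2026.
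- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.
- Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

## A Preliminary Lemmas

**Lemma 3** (Pinelis, 1994, Theorem 3.5). *Let $Z_1,\dots,Z_n$ be independent mean-zero vectors in a Hilbert space with $\|Z_i\|\le c$. Then $\Pr(\|\frac1n\sum_iZ_i\|\ge u)\le2\exp(-nu^2/(2c^2))$.*

For $\|\theta\|\le m^{-1/2}$, let $P_\theta$ be the product distribution on $\{\pm m^{-1/2}\}^m$ with mean $\theta$. Then

$$\mathbb E_{P_0}(dP_\theta/dP_0)^2=\prod_i(1+m\theta_i^2)\le e^{m\|\theta\|^2}. \tag{4}$$

A *reference oracle* is a fixed rule that maps a query and a sample to an answer. A query *exposes* an instance if, for some sample, that instance answers it differently from the reference oracle.

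**Lemma 4.** *Take a finite family of instances with the same $\mathcal X$, and with the same $f$ in the white-box model. Suppose their sample distributions are of the form $P_\theta$ with $\|\theta\|\le r$. Suppose each query exposes at most a fraction $\kappa$ of the family, and each $x\in\mathcal X$ is $4\epsilon$-optimal for at most a fraction $\kappa$. If an integer $n\ge1$ satisfies*

$$(n+1)\,\kappa\, e^{mnr^2}<1/4, \tag{5}$$

*then the complexity on this family is at least $n/4$.*

*Proof.* Suppose an algorithm has expected error at most $\epsilon$ and expected cost at most $n/4$ on every instance. By Markov's inequality, on each instance it makes at most $n$ calls and returns a $4\epsilon$-optimal point with probability at least $1/2$.

Run the algorithm against the reference oracle with samples $\xi_1,\dots,\xi_n$, and abort it if it requests more than $n$ calls. Let $E_\iota$ be the event that this run exposes instance $\iota$ or returns a $4\epsilon$-optimal point for it. With the same samples and seed, the true run agrees with the reference run up to the first exposing query. Hence $P_{\theta_\iota}^n(E_\iota)\ge1/2$ for every $\iota$.

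For each realization, at most a fraction $(n+1)\kappa$ of the events $E_\iota$ occur. So $P_0^n(E_\iota)\le(n+1)\kappa$ for some $\iota$. By Cauchy–Schwarz and (4),

$$1/4\le P^n_{\theta_\iota}(E_\iota)^2\le(n+1)\kappa\, e^{mnr^2},$$

which contradicts (5). ∎

## B Proofs in Section 4

Throughout this appendix, $\tau=16\epsilon$ and $\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \sum_lx_l\le1/2\}$. If $F(x)=-\tau x_j+\text{const}$, then a $4\epsilon$-optimal point has $x_j\ge1/4$. A given $x$ satisfies this for at most two indices $j$.

We also use that a maximal $2\delta$-separated subset of $B(0,r)\subset\mathbb R^m$ has at least $(r/2\delta)^m$ points, by comparison of volumes.

### B.1 Proof of Theorem 1

Let $\delta=\tau^{1/\nu}$ and $r=(mn)^{-1/2}$, with $n$ chosen below. Take a maximal $2\delta$-separated set $\theta_1,\dots,\theta_M$ in $B(0,r)$, and let $d=\lceil4M/\delta^2\rceil$.

Fix a smooth odd function $\chi:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Define

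$$\Gamma(x)=\chi(\|x\|)\frac{x}{\|x\|},\qquad\beta(y)=(1-\|y\|^2)_+^2.$$

Both maps have bounded Lipschitz derivatives, with constants independent of the dimension. Also $\|\Gamma\|\le2$, and $\Gamma(x)=x$ on $\mathcal X$.

For $k\le M$ and $j\le d$, instance $(k,j)$ has $g_\xi(x)=(x,\xi)$ with $\xi\sim P_{\theta_k}$, and

$$f(x,y)=-\tau\Big[\Gamma_j(x)-\delta\,\chi\Big(\frac{\Gamma_j(x)}\delta\Big)\Big(1-\beta\Big(\frac{y-\theta_k}\delta\Big)\Big)\Big].$$

Then $F(x)=f(x,\theta_k)=-\tau x_j$. The gradient of the bracket has norm $O(1)$ and Lipschitz constant $O(1/\delta)$. So $f$ is $O(\tau)$-Lipschitz and

$$\|\nabla f(z)-\nabla f(z')\|\le C\tau\min\{1,\|z-z'\|/\delta\}\le C\|z-z'\|^\nu.$$

The reference oracle uses the same inner map and $f\equiv0$. An outer query $(x,y)$ can expose $(k,j)$ only if $\|y-\theta_k\|<\delta$ or $|\Gamma_j(x)|>\delta$. The first condition holds for at most one $k$, and the second for at most $4/\delta^2$ indices $j$.

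Lemma 4 therefore applies with $\kappa=2/M$. The left side of (5) is at most $2e(n+1)(2\delta\sqrt{mn})^m$. This is below $1/4$ for $n=\lfloor c_m\delta^{-2m/(m+2)}\rfloor$ with $c_m>0$ small enough. ∎

### B.2 Proof of Theorem 2

We first describe a template that is also used for Theorem 3. Define

$$\phi(s)=\begin{cases}0,&s\le\tau,\\(s-\tau)^2/2,&\tau\le s\le2\tau,\\ \tau(s-3\tau/2),&s\ge2\tau,\end{cases}\qquad u(s)=\tau s-\phi(s).$$

The function $\phi$ is convex and $u$ is concave. Their derivatives are $1$-Lipschitz and lie in $[0,\tau]$. On $[0,\infty)$ we have $0\le u\le3\tau^2/2$.

For $k\le d$, instance $k$ is

$$g_\xi(x)=(x,\phi(x_k),\xi),\quad\xi\sim P_{\theta_k},\qquad f(x,v,y)=D(x,y)-v,$$

where the common function $D$ will satisfy

$$D(x,\theta_k)=-u(x_k)+\text{const}\qquad\text{for all }x\in\mathcal X\text{ and }k\le d. \tag{6}$$

Then $F(x)=-\tau x_k+\text{const}$. The reference inner map is $(x,0,\xi)$. A query exposes $k$ only if $x_k>\tau$, so Lemma 4 applies with $\kappa=1/(\tau d)$.

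For Theorem 2, let $\delta=\tau^2$ and $r=(mn)^{-1/2}$. Let $\theta_1,\dots,\theta_d$ be a maximal $2\delta$-separated set in $B(0,r)$, and put

$$D(x,y)=-\max_{l\le d}\ u(|x_l|)\big(1-\|y-\theta_l\|/\delta\big)_+.$$

This function is $\tau$-Lipschitz in $x$ and $3/2$-Lipschitz in $y$, and it satisfies (6). The left side of (5) is at most $e(n+1)\tau^{-1}(2\tau^2\sqrt{mn})^m$. This is below $1/4$ for $n=\lfloor c_m\tau^{-(4m-2)/(m+2)}\rfloor$ with $c_m>0$ small enough. ∎

### B.3 Proof of Theorem 3

Let $m=\lceil192\log(1/\tau)\rceil$ and $d=\lfloor e^{m/16}\rfloor$. There are unit vectors $a_1,\dots,a_d\in\mathbb R^m$ with $\langle a_k,a_l\rangle\le1/2$ for $k\ne l$. Indeed, a pair of random normalized sign vectors violates this with probability at most $e^{-m/8}$, and a union bound applies.

Let $A=[a_1,\dots,a_d]$, $r=\tau^{2/(1+\nu)}$ and $\theta_k=ra_k$. In the template of B.2, take

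$$S(w,z)=\max_{q\in\Delta_d}\Big\{\langle q,w\rangle+\langle Aq,z\rangle-\frac{\tau^2}2\big(\|q\|^2+\|Aq\|^2\big)\Big\},\qquad D(x,y)=S\big(-u(x),\,6r^\nu y\big),$$

where $u$ acts coordinatewise.

*Regularity.* The function $S$ is convex and non-decreasing in $w$, and $-u$ is convex. Hence $D$ and $f$ are convex.

Moreover, $S$ is the conjugate of a $\tau^2$-strongly convex function on $\{(q,Aq):q\in\Delta_d\}$. So $\nabla S$ has norm at most $\sqrt2$ and is $\tau^{-2}$-Lipschitz. Since $\tau\le r^\nu$, the Jacobian of $(x,y)\mapsto(-u(x),6r^\nu y)$ has norm at most $6r^\nu$, and this Jacobian is $1$-Lipschitz.

It follows that $\|\nabla D\|\le9r^\nu$ and that $\nabla D$ has Lipschitz constant at most $36r^{2\nu}/\tau^2+\sqrt2\le38r^{\nu-1}$. Therefore

$$\|\nabla D(z)-\nabla D(z')\|\le38r^\nu\min\{1,\|z-z'\|/r\}\le38\|z-z'\|^\nu.$$

*Property (6).* At $y=\theta_k$, the second argument of $S$ is $6\tau^2a_k$. At $q=e_k$, the $l$-th partial derivative of the concave function being maximized is

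$$-u(x_l)+5\tau^2\langle a_l,a_k\rangle-\tau^2\mathbf 1_{l=k}.$$

For $x\in\mathcal X$, this is at least $5\tau^2/2$ when $l=k$ and at most $5\tau^2/2$ otherwise. So $e_k$ is a maximizer, and $D(x,\theta_k)=-u(x_k)+5\tau^2$.

*Counting.* Take $n=\lfloor r^{-2}/32\rfloor$. Since $r\ge\tau^2$, we have $n+1\le\tau^{-4}$. Hence

$$(n+1)\kappa\,e^{mnr^2}\le\tau^{-5}\cdot2e^{-m/16}\cdot e^{m/32}\le2\tau<1/4. \tag{7}$$

Lemma 4 gives the bound $\Omega(r^{-2})=\Omega(\epsilon^{-4/(1+\nu)})$. ∎

### B.4 Proof of Corollary 1

Keep $m$, $d$ and $a_l$ from B.3, and set $r=3\tau^2+2\lambda_0\log(d/\tau^2)$. For small $\epsilon$ we have $r\le m^{-1/2}$. Instance $k$ has $\xi\sim P_{ra_k}$ and

$$\ell_l(x;\xi)=\langle a_l,\xi\rangle-u(x_l)-\phi(x_k)+\tfrac{\tau^2}2\|x\|^2.$$

Thus $\ell_k(x)=r-\tau x_k+\tau^2\|x\|^2/2$. For $l\ne k$ and $x\in\mathcal X$,

$$\ell_k(x)-\ell_l(x)\ge r/2-3\tau^2/2=\lambda_0\log(d/\tau^2).$$

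The constraint in (2) is vacuous because $\rho=\log d$. If $\lambda_0=0$, then $F=\ell_k$, which is convex.

If $\lambda_0>0$, then $F=\lambda_0\log(\frac1d\sum_le^{\ell_l/\lambda_0})$ and $\sum_{l\ne k}e^{(\ell_l-\ell_k)/\lambda_0}\le\tau^2$. In particular, the softmax weights satisfy $1-q_k\le\tau^2$. Along any unit-speed segment, $F'$ is Lipschitz and, almost everywhere,

$$F''\ge\sum_lq_l\ell_l''\ge\tau^2-(1-q_k)\ge0.$$

So $F$ is convex in this case too.

In both cases, $F(x)+\tau x_k$ varies by at most $\tau^2$ over $\mathcal X$. A $4\epsilon$-optimal point therefore has $x_k\ge1/4-\tau$, which holds for at most two indices. The reference oracle omits the term $\phi(x_k)$, so again $\kappa=1/(\tau d)$. Inequality (7) holds with $n=\lfloor r^{-2}/32\rfloor$, and Lemma 4 gives $\Omega(r^{-2})$. ∎

## C Proofs in Section 5

### C.1 Technical Lemmas

**Lemma 5.** *Let Assumption 2 hold, with $f$ convex or $\nu=0$. Let $z(\cdot)$ be affine and $\Psi(x)=f(z(x))+\psi(x)$. If $x_1$ minimizes $f(z(x)+e)+\psi(x)$ over $Y$, then $\Psi(x_1)-\min_Y\Psi\le4\|e\|^{1+\nu}$.*

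*Proof.* For $\nu=0$, the two objectives differ by at most $\|e\|$, which suffices.

For $\nu>0$, let $x_0$ minimize $\Psi$ over $Y$. Put $z_i=z(x_i)$ and $v=\nabla f(z_0)$, and define

$$\tilde f(z)=f(z)-f(z_0)-\langle v,z-z_0\rangle,\qquad\tilde\psi(x)=\psi(x)-\psi(x_0)+\langle v,z(x)-z_0\rangle.$$

Convexity gives $\tilde f\ge0$, and the optimality of $x_0$ gives $\tilde\psi\ge0$ on $Y$. The optimality of $x_1$ gives

$$\tilde f(z_1+e)+\tilde\psi(x_1)\le\tilde f(z_0+e)\le\|e\|^{1+\nu}.$$

Expanding around $z_1+e$ gives $\tilde f(z_1)+\tilde f(z_1+2e)\le2\tilde f(z_1+e)+2\|e\|^{1+\nu}$. Combining these inequalities,

$$\Psi(x_1)-\Psi(x_0)=\tilde f(z_1)+\tilde\psi(x_1)\le4\|e\|^{1+\nu}.\qquad∎$$

**Lemma 6.** *Consider an invocation of GUESS at depth at most $L$ with valid hints, and put $e=s-g(a)$. If $x\in Y$ and $\|z-g(x)-e\|\le\gamma R/8$, then $|f(z)-F(x)-c|\le\gamma R/4$, where $c=f(s)-F(a)$.*

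*Proof.* Validity gives $\|e\|\le\gamma R^{1-\nu}/16$, and we have $\|g(x)-g(a)\|\le R$.

The function $y\mapsto f(y+e)-f(y)$ changes by at most $2\|e\|R^\nu\le\gamma R/8$ between $g(a)$ and $g(x)$. For $\nu=0$ this holds because the function is bounded by $\|e\|$. For $\nu>0$, write it as $\int_0^1\langle\nabla f(y+te),e\rangle\,dt$ and use the Hölder condition.

Finally, $|f(z)-f(g(x)+e)|\le\gamma R/8$. ∎

### C.2 Proof of Lemma 1

Let $x^*$ minimize $\Phi$ over $Y$. Let $P_t$ and $V_t$ be the minimizer and the minimum value of $\Phi+\frac\mu2\|\cdot-x_t\|^2$ over $Y$. The subsolver does not see $U$, so we may regard the whole chain at $x_t$ as generated independently of $U$.

*Bias.* We have $\|y_0-P_t\|\le R_0$. Suppose $\|y_i-P_t\|\le R_i$ and child $i$ is solved. Then $P_t$ is feasible for that child, and strong convexity gives

$$\tfrac\mu2\|y_{i+1}-P_t\|^2\le\gamma_iR_i=\mu R_i^2/8.$$

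That is, $\|y_{i+1}-P_t\|\le R_{i+1}$. All children are solved with probability at least $1-1/(2b)$, and $Y$ has diameter at most $2R$. Hence $\mathbb E\|y_I-P_t\|\le2R/b$.

*Variance.* Given the chain, the vector projected in step 2 has mean $y_I$. Feasibility gives $\|y_{i+1}-y_i\|\le R_i$. By Minkowski's inequality, the root-mean-square deviation of that vector is at most

$$\sum_{i<I}\sqrt{1/\pi_i-1}\;R_i\le\sum_{i<I}\frac{2^i}{I\sqrt b}\,2^{-i}R=\frac R{\sqrt b}.$$

*Progress.* Projection is non-expansive, and $\|y_I-x^*\|^2\le\|P_t-x^*\|^2+4R\|y_I-P_t\|$. Therefore

$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|P_t-x^*\|^2+9R^2/b.$$

Strong convexity also gives

$$0\le V_t-\Phi(x^*)\le\tfrac\mu2\big(\|x_t-x^*\|^2-\|P_t-x^*\|^2\big).$$

Averaging over $t$ and telescoping yields $\mathbb E[V_T-\Phi(x^*)]\le5\mu R^2/b=5\gamma R/64$.

By Markov's inequality, $V_T-\Phi(x^*)\le20\gamma R/64$ with probability at least $3/4$. Every child of the final chain is solved with probability at least $3/4$, and in that case

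$$\Phi(y_I)\le V_T+\gamma_{I-1}R_{I-1}\le V_T+\gamma R/256.$$

Both events hold with probability at least $1/2$, which proves the first claim.

The expected number of children of index $i$ is $b\pi_i+1\le2I^2(b2^{-i})^2$. Since $b2^{-i}=512\gamma_i/\gamma$, the second claim follows. ∎

### C.3 Proof of Theorem 4

Apply RPP to $(\mathcal X,0,a,1,\epsilon/2)$, with $b$ the least power of two that is at least $4096/\epsilon$. Then $4R_i\le\gamma_i\le8R_i$.

For a child of index $i$, estimate $g(y_i)$ and $\nabla g(y_i)$ by sample means $s$ and $J$, to accuracy

$$e_i=(R_i^2/16)^{1/(1+\nu)}\le R_i/4.$$

By Lemma 3, $\widetilde O(\gamma_i^{-4/(1+\nu)})$ samples achieve this with probability at least $1-1/(2Ib)$. The subsolver minimizes $f(s+J(x-y_i))$ plus the child's quadratic over the child's domain.

On that domain, $f(g(y_i)+J(x-y_i))$ differs from $F(x)$ by at most $e_iR_i+R_i^2/2\le3R_i^2/4$. By Lemma 5, the child's gap is at most

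$$3R_i^2/2+4e_i^{1+\nu}=7R_i^2/4\le\gamma_iR_i.$$

Lemma 1 now shows that one run has gap at most $\epsilon/4$ with probability at least $1/2$. Since $4/(1+\nu)\ge2$ and $\gamma_i\ge\epsilon/512$, its expected cost is

$$\sum_{i<I}\widetilde O\big((\gamma_i/\epsilon)^2\gamma_i^{-4/(1+\nu)}\big)=\widetilde O(\epsilon^{-4/(1+\nu)}).$$

Make $\lceil\log_2(4/\epsilon)\rceil$ independent runs. Using $\widetilde O(\epsilon^{-2})$ samples, estimate $g$ at each output to accuracy $\epsilon/8$, with total failure probability at most $\epsilon/4$. Return the output with the smallest estimated objective. Its gap is at most $\epsilon/2$ with probability at least $1-\epsilon/2$, and it is always at most $1$. ∎

### C.4 Proof of Lemma 2

*Depth.* At depth $k$ we have $\gamma/R=(b/512)^k\epsilon/2$ and $\gamma\ge256^{-k}\epsilon/2$. Hence

$$R^\omega/\gamma=(R/\gamma)^\omega\gamma^{\omega-1}\le2\cdot512^k\,b^{-k\omega}/\epsilon.$$

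At $k=L$ this is at most $2\cdot512^L\epsilon\le1/16$. So every invocation at depth $L$ is a leaf.

We prove correctness by induction from the leaves. Assume the hints are valid and put $e=s-g(a)$.

*White-box leaves.* Here $R\le\gamma/16$. For $x\in Y$,

$$\|s+J(x-a)-g(x)-e\|\le\sigma R+R^2/2\le\gamma R/8.$$

By Lemma 6, the model is within $\gamma R/4$ of $F+c$ on $Y$. Its minimizer therefore solves the task.

*Black-box leaves.* Here $R\le R^\nu\le\gamma/16$ and $\|e\|^\nu\le(\gamma/16)^\nu(R^\nu)^{1-\nu}\le\gamma/16$. For $x\in Y$,

$$\|J^\top\nabla f(s)-\nabla F(x)\|\le\|J-\nabla g(x)\|+\|s-g(x)\|^\nu\le\sigma+R+\|e\|^\nu+R^\nu\le\gamma/4.$$

So $F$ minus the linear model varies by at most $\gamma R/2$ on $Y$, and the task is solved.

*Moves.* The centered summands in (3) have norm at most $R^2/2$ for values, and Frobenius norm at most $R$ for Jacobians. By Lemma 3, with probability at least $1-\delta_0$,

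$$\|s'-g(x)-(\hat s-g(a))\|\le2\sigma R,\qquad\|J'-\nabla g(x)\|\le2\sigma. \tag{8}$$

The noise-free coordinates remain exact.

*Other invocations.* Some $\hat s\in\mathcal N$ is within $\eta_k\gamma H'$ of $g(a)$. Consider the runs that use this guess.

Since $R/b\le R_i\le R$, the precision $H'$ lies in $[h(R_i/b),h(R_i)]$, as a child requires. Also $\sigma R=\eta_k\gamma\min\{R,h_0\}/b\le\eta_k\gamma H'$ and $\eta_{k+1}\gamma_i\ge3\eta_k\gamma$. So (8) implies

$$\|s'-g(y_i)\|\le\eta_{k+1}\gamma_iH',\qquad\|J'-\nabla g(y_i)\|\le\frac{\eta_{k+1}\gamma_i}b\min\Big\{1,\frac{h_0}{R_i}\Big\}.$$

Thus the child's hints are valid whenever (8) holds.

By induction, each child is solved with conditional probability at least $1-\delta_0-\epsilon/2\ge1-1/(2Ib)$. By Lemma 1, one of the $Q$ runs has gap at most $\gamma R/2$, except with probability $2^{-Q}\le\epsilon/4$.

In step 4, all moves satisfy (8) with $\hat s=s$, except with probability $Q(3b)^m\delta_0=\epsilon/4$. Since $2\sigma R\le\gamma R/8$, Lemma 6 applies to every candidate, including those produced from wrong guesses. The selection therefore loses at most $\gamma R/2$, and the total gap is at most $\gamma R$. ∎

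### C.5 Proof of Theorem 5

By Lemma 3, $\widetilde O(b^2(\epsilon h_0)^{-2})$ samples give valid hints at the root with probability at least $1-\epsilon$. The gap never exceeds $1$, so Lemma 2 bounds the expected error by $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ removes the factor $2$. It remains to count oracle calls.

*Number of invocations.* Define the *type* of an invocation as the sequence of child indices leading to it. The type determines $(R,\gamma,H)$, and there are at most $(I+1)^L=\widetilde O(1)$ types.

Whether or not its hints are valid, an invocation creates in expectation at most

$$Q\,(3H/H')^m\,2^{19}I^2(\gamma_i/\gamma)^2$$

children of index $i$, each with precision $H'$. Both ratios telescope along a path, and the depth is bounded by the constant $L$. So the expected number of invocations of a given type is

$$\widetilde O\big((h_0/H)^m(\gamma/\epsilon)^2\big). \tag{9}$$

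*Cost of an invocation.* Charge the outer call of a leaf to its parent. A non-leaf performs $\widetilde O(b^{m+1})$ moves, each accounting for at most $2n+1$ oracle calls. It has $\gamma<16R^\omega$ and $R^2\le R^{2\omega}$, so

$$n=\widetilde O\big(b^2\gamma^{-2}(R^{2\omega}+R^4/h_0^2)\big).$$

Combine this with (9) and $H\ge h(R)/b$. The expected cost of a type is $\widetilde O(b^{2m+3}\epsilon^{-2}W)$, where

$$W=(h_0/h(R))^m\,\big(R^{2\omega}+R^4/h_0^2\big).$$

*Bounding $W$.* We claim that $W=O(h_0^{-2})$. This is immediate if $h(R)=h_0$. Otherwise $R\le R^{1-\nu}<h_0$, so $R^4/h_0^2\le R^{2\omega}$ and

$$W\le2h_0^m(R^\omega)^{2-\alpha}.$$

If $\alpha\le2$, this is at most $2$. If $\alpha>2$, then $R^\omega>\gamma/16\ge256^{-L}\epsilon/32$ gives $W=O(h_0^m\epsilon^{2-\alpha})=O(h_0^{-2})$.

The total expected cost is therefore

$$\widetilde O\big(b^{2m+3}(\epsilon h_0)^{-2}\big)=\widetilde O\Big(\epsilon^{-\max\{2,\frac{2(m+\alpha)}{m+2}\}-(2m+3)\zeta}\Big).$$

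Finally, $m+\alpha$ equals $m/\nu$ in the black-box model and $m(2-\nu)$ in the white-box model. Choosing $\zeta<\zeta'/(2m+3)$ completes the proof. ∎
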